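# Sharp Dimension Bounds for Generic Stationarity in Mathematical Programs with Vanishing Constraints That Are C¹ along Lines

Claude

*Autonomous unpublished manuscript*

**Abstract:** Optimality conditions based on directional convexificators allow discontinuous data, but they assume an Abadie constraint qualification. For constraints that are continuously differentiable along every line, we determine when linear independence can take its place for almost every right-hand side. The answer depends on the number $n$ of variables and the number $e$ of constraints that act as equations. We construct three such equations in seven variables that have exactly one solution for almost every right-hand side in the unit cube, although they are Fréchet differentiable at that solution with independent gradients. Thus even weak stationarity can fail on a set of right-hand sides of positive measure, and this happens whenever $e\ge3$ and $n-e\ge4$. In all other cases, for Borel data and almost every right-hand side, a local minimizer is strongly stationary if the data are Fréchet differentiable there and the $e$ gradients are independent. If the constraints are only Gâteaux differentiable everywhere, then two equations can conceal an arbitrary closed set constraint, and stationarity can fail for every right-hand side.

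**Keywords:** vanishing constraints; directional convexificators; continuity directions; constraint qualifications; generic optimality conditions

**MSC:** 26B05; 49J52; 90C30; 90C31; 90C46

## 1. Introduction

Mathematical programs with vanishing constraints (MPVCs) go back to Achtziger and Kanzow [1]. Dempe and Pilecka [2] introduced directional convexificators, which describe a discontinuous function along the rays on which it is continuous. Lafhim and Kalmoun [3] applied them to equilibrium constraints. Mohapatra, Sachan and Laha [4] applied them to MPVCs and obtained strong stationarity for a star-shaped feasible set under an Abadie constraint qualification (ACQ). Both assumptions concern the feasible set itself, so it is natural to ask whether a rank condition can replace them.

For equality constraints, Halkin [5] showed that a rank condition suffices if the data are Fréchet differentiable at the minimizer and continuous near it. The rank-based rules of Hurwicz and Richter [6] and Blot [7] retain the continuity of the equality constraints. Fernández [8] showed, with one discontinuous equation and one right-hand side, that it cannot simply be omitted. A failure at one right-hand side may, however, disappear under perturbation. For sufficiently smooth problems, optimality conditions hold generically; see Spingarn and Rockafellar [9] and, for MPVCs, Dorsch, Shikhman and Stein [10].

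The most favorable case for the theory in [2–4] is that every direction is a continuity direction at every point. Such functions are called linearly continuous. They need not be continuous, and their discontinuities are studied in [11,12]. We ask whether, for such constraints, the multiplier rule holds for almost every right-hand side.

Consider $e$ everywhere Gâteaux differentiable equations in $n>e$ variables. Consider also the local minimizers at which the data are Fréchet differentiable and the constraint gradients are independent. The answer is as follows.

| Further assumption on the equations | The rule is guaranteed for almost every right-hand side | Source |
|---|---|---|
| continuous | always | [5] |
| $C^1$ along every line | if and only if $e\le2$ or $n-e\le3$ | Theorems 1 and 2 |
| none | if and only if $e\le1$ | Theorem 3 and Remark 3 |

The second row also holds for MPVCs with Borel data, with strong stationarity as the conclusion. Inequality constraints and biactive vanishing constraints do not count toward $e$. We know of no earlier example of a failure for a set of right-hand sides of positive measure with linearly continuous constraints of full rank.

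Several ingredients are classical. The cusp in Lemma 3 is the device behind the Genocchi–Peano example of a discontinuous, linearly continuous function (see [12]). The Cantor map in Theorem 2 follows Whitney [13] and Kaufman [14]. Theorem 1 uses a category argument on cones as in [12], Brouwer's theorem as in [5], and the usual interpretation of multipliers as derivatives of the value function. The main new tools are Lemmas 1 and 4.

Section 2 collects preliminaries. Section 3 formulates the problem and proves the generic optimality condition. Section 4 constructs the counterexamples, and Section 5 lists the remaining questions.

## 2. Preliminaries

"Null" and "almost every" refer to Lebesgue measure. A rational ball is an open ball with rational center and radius.

**Definition 1.** *Let $\Omega\subseteq\mathbb R^n$ be open and let $r\ge1$ be an integer. A map belongs to $\mathcal L^r(\Omega)$ if it is Gâteaux differentiable, with linear derivative, at every point of $\Omega$, and its restriction to every line is of class $C^r$ within $\Omega$.*

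Membership in $\mathcal L^r$ is a local property. It is preserved by forming tuples and by composing on the left with $C^r$ maps.

If a real function $\varphi$ is Gâteaux differentiable at $\zeta$, then its cone of continuity directions is $\mathbb R^n$. For this cone, $\{\nabla\varphi(\zeta)\}$ is its only upper regular directional convexificator in the sense of ([4], Definition 3). All stationarity statements below refer to these convexificators.

**Proposition 1** ([12], Theorems 1.1 and 1.3). *A linearly continuous function $\varphi:\mathbb R^n\to\mathbb R$ is quasi-continuous. In particular, if $\varphi\le c$ on a dense subset of an open set, then $\varphi\le c$ on that open set.*

**Proposition 2** ([15]). *A real function on $\mathbb R^q$ that is nondecreasing in each variable is Fréchet differentiable almost everywhere.*

A function $v$ that is finite at $b$ has *approximate gradient* $\lambda$ at $b$ if
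$$v(b')=v(b)+\langle\lambda,b'-b\rangle+o(\|b'-b\|)$$
along a measurable set of density one at $b$.

We also use two standard facts from [16]. Projections of semialgebraic sets and compositions of semialgebraic maps are semialgebraic. A semialgebraic map, continuous or not, does not increase dimension.

## 3. Problem Formulation and Optimality Conditions

### 3.1. Problem Formulation

Let $f,g_i,h_j,G_k,H_k$ be real functions on $\mathbb R^n$, where $i\le m$, $j\le p$ and $k\le l$. A right-hand side $b\in\mathbb R^{m+p+2l}$ has one component $b^c$ for each constraint function $c$. The problem MPVC$(b)$ is
$$
\begin{aligned}
\min\ f(\zeta)\quad\text{s.t.}\quad &g_i(\zeta)\le b^{g_i},\qquad h_j(\zeta)=b^{h_j},\qquad H_k(\zeta)\ge b^{H_k},\\
&(G_k(\zeta)-b^{G_k})(H_k(\zeta)-b^{H_k})\le0 .
\end{aligned}
$$
Its feasible set is $S(b)$. At $\bar\zeta\in S(b)$, let $I_g$ index the active $g_i$. The sets $I_{+0},I_{+-},I_{0+},I_{0-},I_{00}$ classify $k$ by the signs of $H_k(\bar\zeta)-b^{H_k}$ and $G_k(\bar\zeta)-b^{G_k}$, in that order. Put $I_0=I_{0+}\cup I_{0-}\cup I_{00}$.

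We call the $h_j$ and the $H_k$ with $k\in I_{0+}$ the *equations at $\bar\zeta$*. Their number is
$$e=p+|I_{0+}|.$$

For our convexificators, ([4], Definition 6) takes the following form.

**Definition 2.** *A feasible point $\bar\zeta$ is GW-stationary if, at $\bar\zeta$,*
$$
\nabla f+\sum_{i\in I_g}\eta^g_i\nabla g_i+\sum_j\eta^h_j\nabla h_j-\sum_{k\in I_0}\eta^H_k\nabla H_k+\sum_{k\in I_{+0}\cup I_{00}}\eta^G_k\nabla G_k=0
$$
*for some multipliers with $\eta^g\ge0$, $\eta^G\ge0$, and $\eta^H_k\ge0$ on $I_{0-}$. It is GM-stationary if, in addition, $\eta^G_k\eta^H_k=0$ on $I_{00}$. It is GS-stationary if, in addition, $\eta^G_k=0$ and $\eta^H_k\ge0$ on $I_{00}$.*

### 3.2. Necessary Optimality Conditions

The decisive condition is
$$e\le2\quad\text{or}\quad n-e\le3. \tag{1}$$
The first lemma serves as a substitute for the open mapping theorem.

**Lemma 1.** *Let $F:\mathbb R^n\to\mathbb R^e$, $e\ge1$, be locally Lipschitz on every line, and assume (1). There is a null set $Y\subset\mathbb R^e$ with the following property. Suppose that $F$ is Fréchet differentiable at $\zeta$, that $F'(\zeta)$ is onto, and that $F(\zeta)\notin Y$. Then, for every nonempty open $O\subseteq\mathbb R^n$, there are a nonempty open $B\subseteq F'(\zeta)O$ and $t_0>0$ such that*
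$$F(\zeta)+tB\subseteq F(\zeta+tO)\qquad(0<t<t_0).$$

**Proof.** *Step 1: the exceptional set.* For $j\in\mathbb N$ and a rational ball $O'$ whose closure omits $0$, put
$$X(O',j)=\{z: t\mapsto F(z+td)\text{ is }j\text{-Lipschitz on }[0,1/j]\text{ for all }d\in O'\}.$$
As $U$ ranges over the rational balls, the nonempty sets $X(O',j)\cap U$ have countably many affine hulls $L$.

For each such $L$ with $\dim L\le e$, consider the points at which $F|_L$ is Fréchet differentiable with rank less than $e$. A ball in $L$ of radius $s$ about such a point is mapped into a set of measure $o(s^e)$. By the Vitali covering lemma, the image of these points is null. Let $Y$ be the union of these images.

*Step 2: a uniform cone.* Fix $\zeta$ and $O$ as in the statement. For each $d\in O$, there is $j$ such that $t\mapsto F(\zeta+td)$ is $j$-Lipschitz on $[0,1/j]$. By Baire's theorem, one $j$ works for a dense subset of some rational ball $O'\subseteq O$ whose closure omits $0$.

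For fixed $t,t'$, the function $d\mapsto\|F(\zeta+td)-F(\zeta+t'd)\|$ is linearly continuous. Proposition 1 therefore gives $\zeta\in X:=X(O',j)$.

Choose a rational ball $U\ni\zeta$ for which the affine hull of $X\cap U$ has least dimension, and write this hull as $\zeta+W$. Then every neighborhood of $\zeta$ contains points of $X$ that affinely span $\zeta+W$. We claim that
$$\dim F'(\zeta)W\ge e-2. \tag{2}$$
Otherwise $e\ge3$, and (1) gives $\dim W\le(n-e)+(e-3)\le e$. This forces $F(\zeta)\in Y$, a contradiction.

By (2) and surjectivity, there are $d\in O'$ and $d^*\in\mathbb R^n$ such that $F'(\zeta)$ maps
$$V=W+\mathbb Rd+\mathbb Rd^*$$
onto $\mathbb R^e$. Choose a neighborhood $O_1\subseteq O'\cap V$ of $d$ in $V$ such that $W+\mathbb Rd'+\mathbb Rd^*=V$ for all $d'\in O_1$.

*Step 3: continuity in $\zeta+V$.* Let $y=\zeta+td'$, where $d'\in O_1$ and $0<t<1/j$. We show that $F|_{\zeta+V}$ is continuous at $y$.

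The set $K=(0,1/j)O'$ is open. Choose $z_0=\zeta,z_1,\dots,z_w\in X$ that affinely span $\zeta+W$ and are so close to $\zeta$ that some ball about $y$ lies in every $z_i+K$. Within this ball, $F$ is Lipschitz along every line through any $z_i$, with the common constant $j/\operatorname{dist}(0,O')$. Put
$$Z(a,\gamma)=\frac{y+\gamma d^*+\sum_{i=0}^w a_iz_i}{1+\sum_{i=0}^w a_i}\in\zeta+V.$$
Changing only $a_i$ moves $Z$ along a line through $z_i$. Changing the $a_i$ one at a time, we obtain
$$\|F(Z(a,\gamma))-F(y+\gamma d^*)\|\le C\|a\|$$
near $(0,0)$. Since $F$ is continuous on the line $y+\mathbb Rd^*$, the map $F\circ Z$ is continuous at $(0,0)$.

The partial derivatives of $Z$ at $(0,0)$ are $z_i-y$ and $d^*$, and they span $V$. Hence $Z$ maps neighborhoods of $(0,0)$ onto neighborhoods of $y$ in $\zeta+V$. This proves the assertion.

*Step 4: solving the equations.* Let $A:\mathbb R^e\to V$ be a linear right inverse of $F'(\zeta)$. Choose $\delta>0$ such that $d+Au\in O_1$ for $\|u\|\le2\delta$, and write
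$$F(\zeta+t(d+Au))=F(\zeta)+t\big(F'(\zeta)d+u+E_t(u)\big).$$
For small $t>0$, the map $E_t$ is continuous on $\{\|u\|\le2\delta\}$ by Step 3, and $\|E_t\|\le\delta$ there by Fréchet differentiability. For $\|\beta\|<\delta$, Brouwer's theorem gives a solution of $u=\beta-E_t(u)$. We may thus take $B$ to be the open ball of radius $\delta$ about $F'(\zeta)d$. □

The next lemma is a standard consequence of Proposition 2. We include its proof.

**Lemma 2.** *Let $v:\mathbb R^q\to[-\infty,\infty]$ be Lebesgue measurable. Consider the points $b$ at which $v$ is finite and*
$$v(b+t\beta)\le v(b)+ct\qquad(\beta\in B,\ 0<t<t_0) \tag{3}$$
*for some nonempty open $B$, some $c\in\mathbb R$ and some $t_0>0$. At almost every such point, $v$ has an approximate gradient $\lambda$. Whenever $\lambda$ exists, (3) implies $\langle\lambda,\beta\rangle\le c$ on $B$.*

**Proof.** Given (3), choose a rational basis whose convex hull lies in $B$. Let $K$ be the convex cone that it generates. Let $\ell$ be a linear function taking the same integer value, at least $c$, on all the basis vectors. Then $(v-\ell)(b')\le(v-\ell)(b)$ for $b'\in b+K$ near $b$.

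The points in question are therefore covered by countably many sets $A$ of the following kind. For some fixed $K$, $\ell$ and $c_1$, we have $|v-\ell|\le c_1$ on $A$, and $(v-\ell)(b')\le(v-\ell)(b)$ whenever $b,b'\in A$ and $b'-b\in K$. The function
$$w(b')=\inf\big(\{c_1\}\cup\{(v-\ell)(b):b\in A,\ b'-b\in K\}\big)$$
is finite, nonincreasing along $K$, and equal to $v-\ell$ on $A$. By Proposition 2, it is differentiable almost everywhere. Almost every point of $A$ is also a density point of the measurable set $\{v=w+\ell\}$. This proves the first assertion.

For the second, let $B'\subseteq B$ be a ball. For all small $t$, the set $b+tB'$ meets any given set of density one at $b$. Hence $\inf_{B'}\langle\lambda,\cdot\rangle\le c$, and we let $B'$ shrink to a point. □

We can now prove the optimality condition.

**Theorem 1.** *Let all the data be Borel, and let the $h_j$ and $H_k$ be locally Lipschitz on every line. For almost every $b$, each local minimizer $\bar\zeta$ of MPVC$(b)$ with the following properties is GS-stationary:*

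*(a) all the data are Fréchet differentiable at $\bar\zeta$;*

*(b) the gradients of the $e$ equations at $\bar\zeta$ are linearly independent;*

*(c) $e\le2$ or $n-e\le3$.*

**Proof.** For a rational ball $U$, put
$$v_U(b)=\inf\{f(\zeta):\zeta\in S(b)\cap U\}.$$
Define $v_{U,k}$ in the same way with the extra constraint $H_k(\zeta)=b^{H_k}$. Then $v_{U,k}$ does not depend on $b^{G_k}$. These functions are Lebesgue measurable, because their strict sublevel sets are projections of Borel sets.

We discard the following countably many null sets of right-hand sides:

- for each map $F=(h,(H_k)_{k\in J})$ to which Lemma 1 applies, the $b$ whose $F$-components lie in the corresponding set $Y$;
- for each $v_U$, the exceptional points of Lemma 2;
- for each $U$ and $k$, the points of $\{v_U=v_{U,k}\}$ that are not density points of this set.

Take a remaining $b$ and a local minimizer $\bar\zeta$ satisfying (a)–(c). Choose $U\ni\bar\zeta$ with $v_U(b)=f(\bar\zeta)$. Write $v=v_U$, and let $F$ consist of the equations at $\bar\zeta$.

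Let $\mathcal A$ consist of the other active constraint functions. Assign the sign $\varepsilon_c=1$ to $g_i$, $i\in I_g$, and to $G_k$, $k\in I_{+0}\cup I_{00}$. Assign $\varepsilon_c=-1$ to $H_k$, $k\in I_{0-}\cup I_{00}$. Call $(d,\beta)$ *admissible* if
$$
\beta^c=\langle\nabla c(\bar\zeta),d\rangle\quad(c\text{ in }F),\qquad
\varepsilon_c\big(\langle\nabla c(\bar\zeta),d\rangle-\beta^c\big)\le0\quad(c\in\mathcal A).
$$

Let $(d_0,\beta_0)$ be admissible with strict inequalities, and let $\delta>0$. Apply Lemma 1 to a sufficiently small ball $O$ about $d_0$. Take the product of the resulting open set with a small neighborhood of the remaining components of $\beta_0$. This gives a nonempty open set $B$ within distance $\delta$ of $\beta_0$. For all small $t$ and all $\beta\in B$, there is $d\in O$ such that $\bar\zeta+td$ solves the equations with right-hand side $b+t\beta$. If $e=0$, simply take $d=d_0$.

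For small $t$, uniformly in $\beta$, this point lies in $S(b+t\beta)\cap U$. Indeed, by (a), the inequalities for $c\in\mathcal A$ hold strictly, and the inactive constraint functions remain on the same side of their right-hand sides. Consequently,
$$v(b+t\beta)\le v(b)+t\big(\langle\nabla f(\bar\zeta),d_0\rangle+\delta\big)\qquad(\beta\in B)$$
for small $t$. By Lemma 2, $v$ has an approximate gradient $\lambda$ at $b$. Letting $\delta\to0$, and then passing from strict to weak inequalities, we obtain
$$\langle\lambda,\beta\rangle\le\langle\nabla f(\bar\zeta),d\rangle\quad\text{for all admissible }(d,\beta). \tag{4}$$

Taking $d=0$ in (4) shows that $\lambda^c=0$ for inactive $c$, and that $\varepsilon_c\lambda^c\le0$ on $\mathcal A$. Taking arbitrary $d$, with $\beta^c=\langle\nabla c(\bar\zeta),d\rangle$ for all $c$, gives
$$\nabla f(\bar\zeta)=\sum_c\lambda^c\nabla c(\bar\zeta).$$
Thus $\bar\zeta$ is GW-stationary with $\eta_k^H=\lambda^{H_k}\ge0$ and $\eta_k^G=-\lambda^{G_k}$ on $I_{00}$.

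Finally, let $k\in I_{00}$. Then $v(b)=v_{U,k}(b)$, so $v=v_{U,k}$ on a set of density one at $b$. We may assume that the expansion defining $\lambda$ holds on this set. For every small $s>0$, the set contains two points within $2s$ of $b$ that differ only in the coordinate $b^{G_k}$, and by exactly $s$. The values of $v$ at these points agree. Hence $s\lambda^{G_k}=o(s)$, and $\eta^G_k=0$. □

**Remark 1.** *Theorem 1 needs neither the ACQ and star-shapedness of ([4], Theorem 1) nor the continuity near $\bar\zeta$ assumed in [5,7]. Unlike ([4], Theorem 1), it requires Fréchet differentiability at $\bar\zeta$ and excludes a null set of right-hand sides.*

## 4. Counterexamples

### 4.1. Rounding along Lines

Fix $r\ge1$. Fix also a nondecreasing semialgebraic $C^r$ function $\sigma$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. In this subsection, $\Omega\subseteq\mathbb R^n$ is open and semialgebraic.

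The next lemma pushes a map from a square into its boundary while keeping each side invariant. By the Poincaré–Miranda theorem, this cannot in general be done continuously.

**Lemma 3.** *Let $a=(a_1,a_2):\Omega\to[0,1]^2$ be semialgebraic and in $\mathcal L^r(\Omega)$. There is a semialgebraic map $R:[0,1]^2\to[0,1]^2$ such that $\tilde a=R\circ a$ has the following properties:*

*(a) $\tilde a\in\mathcal L^r(\Omega)$;*

*(b) $\tilde a_i=a_i$ wherever $a_i\in\{0,1\}$;*

*(c) at no point do both $\tilde a_1$ and $\tilde a_2$ lie in $(0,1)$.*

**Proof.** The set of triples $(\zeta,d,w)$ such that $w\in a(\Omega\cap(\zeta+\mathbb Rd))$ is described by sign conditions on finitely many polynomials. For fixed $(\zeta,d)$, its fiber has empty interior in $\mathbb R^2$. The fiber therefore lies in the zero set of the product of those polynomials that do not vanish identically in $w$. Hence there is $N\ge2$ such that the image of every line under $a$ lies in the zero set of a nonzero polynomial of degree less than $N$.

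Consider the cusp
$$Z=\{w:\ w_1>0,\ \tfrac14w_1^N\le w_2\le2^{N+1}w_1^N\}.$$
On $Z$, the monomial $w_1^iw_2^j$ is comparable to $w_1^{i+Nj}$. These exponents are distinct for $i<N$. Thus a nonzero polynomial of degree less than $N$ has no zeros in $Z$ near the origin.

Choose a semialgebraic $C^r$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[\frac12,2^N]$ and vanishes outside $[\frac14,2^{N+1}]$. Define
$$
\tau(w)=\begin{cases}1-(1-w_1)\chi(w_2/w_1^N),&w_1>0,\\ 1,&w_1\le0,\end{cases}
\qquad
R(w)=\left(\sigma\Big(\frac{w_1}{\tau(w)}\Big),\ \sigma\Big(\frac{w_2}{\tau(w)^N}\Big)\right).
$$
The function $\tau$ is positive, and it is of class $C^r$ away from the origin. The chain rule gives (a) at points where $a\ne0$. Suppose that $a(\zeta)=0$. On each line through $\zeta$, the values of $a$ near $\zeta$ are small and lie outside $Z$. There $\tau\circ a=1$ and $\tilde a=0$, which completes the proof of (a).

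Property (b) holds because $\tau\le1$ on the square.

If both components of $R(w)$ lie in $(0,1)$, then $\tau/2<w_1<\tau$ and $\tau^N/2<w_2<\tau^N$. It follows that $\frac12<w_2/w_1^N<2^N$, so $\tau=w_1$. This contradiction proves (c). □

**Remark 2.** *The null set in Theorem 1 cannot be omitted. With $N=2$, the map $h(y,s)=(y_1-s^2\tau(y),\,y_2-s^4\tau(y)^2)$ lies in $\mathcal L^r(\mathbb R^3)$ and equals $y+O(s^2)$ near the origin. A zero with $s\ne0$ has $y_2=y_1^2$ and $\tau(y)=y_1>0$, so $s^2=1$. Hence the origin is an isolated zero.*

We now round many functions at once, leaving at most one of them off its grid.

**Lemma 4.** *Let $N_1,N_2,\dots$ be disjoint finite index sets. For each index $\nu$, let $P_\nu:\Omega\to\mathbb R$ be semialgebraic and of class $C^r$, and let $\Lambda_\nu\subset\mathbb R$ be finite and nonempty. There are functions $u_\nu\in\mathcal L^r(\Omega)$, with values in the convex hull of $\Lambda_\nu$, such that:*

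*(a) for each $\lambda\in\Lambda_\nu$, we have $u_\nu\le\lambda$ wherever $P_\nu\le\lambda$, and $u_\nu\ge\lambda$ wherever $P_\nu\ge\lambda$;*

*(b) for each $j$ and $\zeta$, at most one $\nu\in N_j\cup N_{j+1}$ has $u_\nu(\zeta)\notin\Lambda_\nu$;*

*(c) for $\nu\in N_j$, the value $u_\nu(\zeta)$ depends only on the values $P_\mu(\zeta)$ with $\mu\in N_1\cup\dots\cup N_{j+1}$.*

**Proof.** For $\Lambda_\nu=\{\lambda_0<\dots<\lambda_K\}$, start with
$$a_{\nu,i}=\sigma\Big(\frac{P_\nu-\lambda_{i-1}}{\lambda_i-\lambda_{i-1}}\Big),\qquad 1\le i\le K.$$
At stage $j=1,2,\dots$, run through all pairs among the finitely many functions $a_{\nu,i}$ with $\nu\in N_j\cup N_{j+1}$. Replace each pair in turn by the pair from Lemma 3.

A value $0$ or $1$ is never changed. Therefore, once a pair has been treated, it retains property (c) of Lemma 3. The functions with $\nu\in N_j$ are final after stage $j$, and they depend only on the data in the first $j+1$ blocks. Using the final functions, put
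$$u_\nu=\lambda_0+\sum_{i=1}^K(\lambda_i-\lambda_{i-1})a_{\nu,i}.$$
This gives (c).

We still have $a_{\nu,i}=0$ where $P_\nu\le\lambda_{i-1}$, and $a_{\nu,i}=1$ where $P_\nu\ge\lambda_i$. This gives (a). It also shows that $u_\nu\in\Lambda_\nu$ wherever all the $a_{\nu,i}$ lie in $\{0,1\}$, which gives (b). □

### 4.2. Three Equations in Seven Variables

The case $r=1$ of the following theorem shows that condition (1) is sharp.

**Theorem 2.** *Let $r\ge1$, $e\ge3$ and $n-e>3r$. There is a map $\Psi:\mathbb R^n\to\mathbb R^e$ in $\mathcal L^r(\mathbb R^n)$ with the following property. For all $b\in[0,1]^e$ outside a set of Hausdorff dimension at most $e-1$, the system $\Psi(\zeta)=b$ has exactly one solution. At this solution, $\Psi$ is Fréchet differentiable, and its derivative is the projection onto $e$ fixed coordinates.*

**Proof.** It suffices to treat $e=3$, since we can append $e-3$ new variables as further components of $\Psi$. Put $q=n-3>3r$ and write $\zeta=(y,x)\in\mathbb R^3\times\mathbb R^q$.

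Choose an integer $M>4^r$, and put $\alpha=M^{-q}$ and $\rho=M^{-3}/4$. Then $\alpha<\rho^r$, so we can choose $\kappa$ with
$$\alpha^{1/r}<\kappa<\rho. \tag{5}$$

*Step 1: a Cantor set mapped onto the cube.* At level $0$, pair $[0,1]^q$ with $[0,1]^3$. Given a pair $(Q,\widehat Q)$, cut each cube into $M^{3q}$ congruent closed cubes and pair the pieces bijectively. Then shrink each piece of $Q$ about its center by the factor $\frac14$. These are the pairs of the next level.

At level $j$, the cubes $Q$ and $\widehat Q$ have sides $\rho^j$ and $\alpha^j$. The concentric enlargements $3Q$ of a given level $j\ge1$ are disjoint, and each lies in the interior of its parent $Q^-$. Let $\Gamma$ be the set of points that lie in a cube $Q$ of every level. Then
$$x_0\in\Gamma,\ \|x-x_0\|\le\rho^{j+1}\ \Longrightarrow\ x\text{ and }x_0\text{ lie in the same cube of level }j. \tag{6}$$

By translating and scaling two fixed semialgebraic $C^r$ functions with values in $[0,1]$, choose

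- $\psi_Q$, equal to $1$ on $2Q$ and supported in $3Q$;
- $\omega_Q$, equal to $1$ on $Q$ and supported in $2Q$.

Let $b_Q$ be the center of $\widehat Q$, and let $\varphi_0$ be constantly equal to the center of $[0,1]^3$. With sums over the cubes of level $j$, define
$$\varphi_j=\varphi_{j-1}+\sum_Q\psi_Q\,(b_Q-b_{Q^-}),\qquad \omega_j=\sum_Q\omega_Q.$$
Then $\varphi_j=b_Q$ on $2Q$ for $Q$ of level $j$.

The derivatives of $\varphi_j-\varphi_{j-1}$ of order $i\le r$ are $O(\alpha^j\rho^{-ij})$. By (5), $\varphi_j$ converges in $C^r$ to a map $\varphi$, and $\|\varphi-\varphi_j\|_\infty=O(\alpha^j)$. Each $\varphi_j$ is locally constant near $\Gamma$, so $\varphi'=0$ on $\Gamma$.

For $x\in\Gamma$, the value $\varphi(x)$ is the common point of the cubes $\widehat Q$ with $x\in Q$. Hence every $b\in[0,1]^3$ that lies on no face of any $\widehat Q$ has exactly one preimage in $\Gamma$.

Let $\mathcal T$ be the countable union of the segments $[b_{Q^-},b_Q]$. By construction,
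$$[\varphi_j(x),\varphi_{j+1}(x)]\subseteq\mathcal T\quad\text{for all }j\text{ and }x. \tag{7}$$

*Step 2: definition of $\Psi$.* On $\Omega=\{y\ne0\}$, put
$$P_j(y,x)=\omega_{j+1}(x)\frac{y}{\|y\|},\qquad j\ge1.$$
Apply Lemma 4 with the three components of $P_j$ as the $j$th block, each with the grid $\alpha^j\mathbb Z\cap[-1,1]$. This grid contains $0$ and $\pm1$. We obtain maps $u_j:\Omega\to\mathbb R^3$ such that
$$\|u_j-P_j\|\le\sqrt3\,\alpha^j,\qquad u_j=0\ \text{ wherever }\omega_{j+1}=0. \tag{8}$$

Put $\chi_1(s)=\sigma(s/\kappa)$, and $\chi_j(s)=\sigma(s/\kappa^j)-\sigma(s/\kappa^{j-1})$ for $j\ge2$. These functions form a locally finite partition of unity on $(0,\infty)$, and only consecutive ones overlap. For $j\ge2$, the support of $\chi_j$ lies in $[\kappa^j/2,\kappa^{j-1}]$. Define $\Psi(0,x)=\varphi(x)$ and
$$\Psi(y,x)=\sum_{j\ge1}\chi_j(\|y\|)\big(\varphi_j(x)+\|y\|\,u_j(y,x)\big)\qquad(y\ne0). \tag{9}$$
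Let $E=\{0\}\times\Gamma$.

*Step 3: Fréchet differentiability on $E$.* Fix $x_0\in\Gamma$. For $y\ne0$,
$$\Psi(y,x)-\varphi(x)-y=\sum_j\chi_j(\|y\|)\Big[(\varphi_j-\varphi)(x)+\|y\|(u_j-P_j)+(\omega_{j+1}(x)-1)y\Big].$$
As $y\to0$, the indices that contribute tend to infinity.

The first two terms in the bracket are $O(\alpha^j)$, which is $o(\|y\|)$ by (5). By (6), the third term vanishes unless $\|x-x_0\|>\rho^{j+2}$. In that case, its norm is at most $\kappa^{j-1}=o(\|x-x_0\|)$. Since $\varphi'(x_0)=0$, we conclude that
$$\Psi(y,x)=\varphi(x_0)+y+o(\|y\|+\|x-x_0\|).$$

*Step 4: regularity along lines.* Formula (9) shows that $\Psi\in\mathcal L^r(\Omega)$. If $x_0\notin\Gamma$, then, on some neighborhood of $x_0$, we have $\varphi_j=\varphi$ and $\omega_{j+1}=0$ for all large $j$. By (8), $\Psi(y,x)=\varphi(x)$ near $(0,x_0)$.

It remains to consider lines through a point $(0,x_0)\in E$. On a line contained in $\{y=0\}$, the map $\Psi=\varphi$ is of class $C^r$. Any other line has the form $s\mapsto(sv,x_0+sw)$ with $\|v\|=1$.

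Let $s>0$ be small and let $\chi_j(s)\ne0$. Then $\|sw\|\le\kappa^{j-1}\|w\|\le\rho^{j+3}$. By (6), the point $x_0+sw$ lies in the cube of level $j+2$ that contains $x_0$. Hence $P_1,\dots,P_{j+1}$ all equal $v$ at this point of the line. By Lemma 4(c), $u_j$ takes there the value $c_j:=u_j(v,x_0)$, which does not depend on $s$. Therefore,
$$\Psi(sv,x_0+sw)-\varphi(x_0)-sv=\sum_j\chi_j(s)\big[\varphi_j(x_0)-\varphi(x_0)+s(c_j-v)\big].$$

By (8), the derivatives of the $j$th term of order $i\le r$ are $O(\alpha^j\kappa^{-ij})$. By (5), the right-hand side and its first $r$ derivatives tend to zero as $s\downarrow0$. Replacing $(v,w)$ by $(-v,-w)$ treats $s<0$. The restriction of $\Psi$ to the line is thus of class $C^r$. Together with Step 3, this proves that $\Psi\in\mathcal L^r(\mathbb R^n)$.

*Step 5: the values taken outside $E$.* If $y=0$ and $x\notin\Gamma$, then $\Psi(y,x)\in\mathcal T$. Let $y\ne0$, and choose $j$ such that only the terms $j$ and $j+1$ can contribute to (9).

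If $\omega_{j+1}(x)=0$, then also $\omega_{j+2}(x)=0$. Thus $u_j=u_{j+1}=0$, and (7) gives $\Psi(y,x)\in\mathcal T$.

If $\omega_{j+1}(x)\ne0$, then $\varphi_j(x)=b_{Q^-}$ and $\varphi_{j+1}(x)=b_Q$ for some $Q$ of level $j+1$. By Lemma 4(b), the vector $(u_j,u_{j+1})\in\mathbb R^6$ lies on one of finitely many segments. For a fixed $Q$ and a fixed segment, (9) is a $C^1$ function of two real parameters, namely $\|y\|$ and the position on the segment.

It follows that $\Psi(\mathbb R^n\setminus E)$ has Hausdorff dimension at most two. Remove this set and the faces of all the $\widehat Q$ from $[0,1]^3$. Every remaining $b$ has exactly one preimage under $\Psi$. It lies in $E$, where Step 3 applies. □

**Example 1.** *Let $e\ge3$, $n\ge e+4$, and $p+l=e$. Take $(h,H)=\Psi$ from Theorem 2 with $r=1$, put $G_k\equiv1$, and let $f=x_1$. Let $b^{G_k}<1$ for all $k$.*

*For almost every $(b^h,b^H)\in[0,1]^e$, the feasible set is a single point. This point is the global minimizer, and the gradients of all the active constraint functions are independent there. The gradient of $f$ is not in their span, so the point is not GW-stationary.*

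*A single point is star-shaped, and assumptions (A1)–(A3) of ([4], Theorem 1) hold. Thus the ACQ in that theorem cannot be replaced by linear independence, even for almost every right-hand side.*

### 4.3. Gâteaux Differentiable Constraints

The Lipschitz assumption in Theorem 1 cannot be replaced by differentiability along lines.

**Theorem 3.** *Let $e\ge2$, let $\Phi:\mathbb R^n\to\mathbb R^e$ be Fréchet differentiable, and let $C\subseteq\mathbb R^n$ be closed and nonempty. There are an everywhere Gâteaux differentiable map $\Psi:\mathbb R^n\to\mathbb R^e$ and a countable set $\Lambda\subset\mathbb R\setminus\{0\}$ such that:*

*(a) $\Psi=\Phi$ on $C$, and $|\Psi_i-\Phi_i|\le\exp(-1/\operatorname{dist}(\cdot,C))$ outside $C$, so $\Psi$ has Fréchet derivative $\Phi'$ at every point of $C$;*

*(b) for every $b$, the set $\Psi^{-1}(b)$ coincides with $\Phi^{-1}(b)\cap C$ in a neighborhood of $C$;*

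*(c) $\Psi^{-1}(b)=\Phi^{-1}(b)\cap C$ whenever no coordinate of $b$ lies in $\Lambda$.*

**Proof.** We may assume that $C\ne\mathbb R^n$. Exhaust $\mathbb R^n\setminus C$ by nonempty compact sets with $K_j\subset\operatorname{int}K_{j+1}$. Let $\delta_j>0$ be the minimum of $\exp(-1/\operatorname{dist}(\cdot,C))$ on $K_{j+1}$.

By the Weierstrass theorem, choose polynomials $P_{j,i}$ within $\delta_j/2$ of $\Phi_i$ on $K_{j+1}$. Choose also polynomials $\pi_j$ with $\pi_j<0$ on $K_j$ and $\pi_j>1$ on $\partial K_{j+1}$. Finally, choose pairwise disjoint finite sets $\Lambda_j\subset\mathbb R\setminus\{0\}$, with gaps at most $\delta_j/2$, whose convex hulls contain all the sets $P_{j,i}(K_{j+1})$. Put $\Lambda=\bigcup_j\Lambda_j$.

Apply Lemma 4 on $\mathbb R^n$. The $j$th block consists of the $P_{j,i}$, with grid $\Lambda_j$, and $e$ copies of $\pi_j$, with grid $\{0,1\}$. Call the resulting functions $u_{j,i}$ and $\theta_{j,i}$. Define
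$$
\Psi_i=\begin{cases}
\Phi_i&\text{on }C,\\
u_{1,i}&\text{on }K_1,\\
(1-\theta_{j,i})u_{j,i}+\theta_{j,i}u_{j+1,i}&\text{on }K_{j+1}\setminus K_j.
\end{cases}
$$
By Lemma 4(a), $\Psi_i=u_{j,i}$ near $\partial K_j$. Hence $\Psi\in\mathcal L^r(\mathbb R^n\setminus C)$. Also, $|u_{j,i}-\Phi_i|\le\delta_j$ on $K_{j+1}$. This proves (a) and the Gâteaux differentiability of $\Psi$.

By Lemma 4(b), at each point of $K_{j+1}\setminus K_j$, all but at most one coordinate of $\Psi$ lie in $\Lambda_j\cup\Lambda_{j+1}$. On $K_1$, the same holds with $\Lambda_1$. Since $e\ge2$, assertion (c) follows.

The $\Lambda_j$ are disjoint, so a given $b$ is attained on only finitely many of the sets $K_{j+1}\setminus K_j$. Thus $\Psi^{-1}(b)\setminus C$ lies in some $K_j$, which proves (b). □

**Example 2.** *Let $n>e\ge2$ and $\zeta=(y,x)\in\mathbb R^e\times\mathbb R^{n-e}$. Take $\Phi(y,x)=y$, $C=\{x=0\}$, $h=\Psi$ and $f=x_1$. For every $b\in\mathbb R^e$, the point $(b,0)$ is an isolated feasible point, and hence a strict local minimizer. The constraints are Fréchet differentiable there with independent gradients, but the point is not GW-stationary.*

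**Remark 3.** *Two equations are needed. Suppose that a single linearly continuous equation $h$ and the objective $f$ are Fréchet differentiable at $\bar\zeta$, with $\nabla h\ne0$ and $\nabla f\notin\mathbb R\nabla h$. Choose descent directions $d_\pm$ for $f$ with $\pm\langle\nabla h,d_\pm\rangle>0$. For small $t$, the intermediate value theorem gives a better feasible point on $[\bar\zeta+td_-,\bar\zeta+td_+]$.*

The last example conceals one branch of a biactive vanishing constraint.

**Example 3.** *In $\mathbb R^3$, take $\Phi(\zeta)=(\zeta_1,\zeta_2)$ and $C=\{\zeta_3\le0\}$. Put $(h,H)=\Psi$, $G=\zeta_3$, $f=\zeta_2-\zeta_3$ and $b=0$. A feasible point with $\zeta_3>0$ would have $\Psi=0$, which Theorem 3(c) excludes. Thus*
$$S(0)=\{\zeta_1=0,\ \zeta_2\ge0,\ \zeta_3\le0\},$$
*and the origin is the unique minimizer. Its multipliers are unique, with $\eta^H=\eta^G=1$, so it is not GM-stationary.*

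*The MPVC-ACQ of ([4], Definition 5) requires only that the ray $\{d_1=d_2=0,\ d_3\le0\}$ be tangent to $S(0)$, which is true. The other hypotheses of ([4], Theorem 2) hold as well. That theorem is therefore false as stated, even with independent active gradients. In its proof, inclusion (12) omits the terms for $G_k$, $k\in I_{00}$.*

## 5. Conclusions

For Borel MPVCs whose constraints are $C^1$ along lines, we have determined when linear independence yields stationarity for almost every right-hand side, at minimizers where the data are Fréchet differentiable. Strong stationarity holds if $e\le2$ or $n-e\le3$. In every other case, even weak stationarity can fail for a set of right-hand sides of positive measure. Under Gâteaux differentiability alone, two equations can make it fail for every right-hand side.

Two questions remain open here. For constraints of class $C^r$ along lines with $r\ge2$ and $e\ge3$, Theorem 2 gives failure when $n-e>3r$, and we do not know whether the generic rule holds for $4\le n-e\le3r$. Also, like the theorems of [4], our results impose no semicontinuity on the constraints, and we do not know whether the components of the map in Theorem 2 can be made lower semicontinuous.
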